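# Plans that outlast observers with finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot whose plan is public may be unable to keep a secret from an observer with perfect recall, yet able to keep it from any given finite-state observer. We study this gap in the p-graph model of Zhang, Shell and O'Kane, where plans are bounded and may offer several actions at a time. Fix a world with $|V|$ states and a stipulation that only conceals, meaning that each clause has at most one negative literal. If each finite observer can be defeated at all, then one plan of length $O(m^{|V|+1})$ defeats all observers with at most $m$ states. Every growth rate $\Theta(m^d)$, for integer $d\ge1$, occurs in a world with $5d+8$ states. For arbitrary stipulations, we decide in doubly exponential time whether one filter can serve as a finest observer against rivals of every size, the plan being chosen to suit the size. In contrast, it is undecidable whether every observer admits a satisfactory plan, even for a stipulation with two clauses.

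## 1 Introduction

During the Second World War, so the story goes, Swedish radio announced a civil-defence exercise for the coming week, on a day that nobody would foresee [3]. The difficulty is well known: on the last possible day, everyone foresees it. But this objection assumes a listener who knows which day it is.

Figure 1 casts the story as a planning problem in the model of [1]. An inspection robot must eventually visit a facility. Each morning it privately decides to wait or to go, and the facility must never be sure that the robot is on its way. The plan is public and must terminate within a bounded time.

```
ready --wait--> idle  --quiet--> ready
ready --go----> armed --knock--> done (goal)
```

*Fig. 1. Surprise inspection. The observer cannot tell* wait *from* go. *The stipulation is* ¬armed ∨ idle.

Against perfect recall the task is impossible. The observers of [1], however, are finite filters. If the robot may leave on any of $m+1$ days, then a filter with $m$ states confuses the last day with an earlier one. So every plan is beaten by some observer, and every observer is beaten by some plan.

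This affects how the strongest adversary should be modeled. Lemma 1 of [1] nominates $h\langle W\rangle$, the world as seen through the disclosure policy, as a *finest observer*. That claim fails when the plan itself is divulged. Against a two-day plan, $h\langle W\rangle$ never separates *armed* from *idle*, while a filter that counts days does. (The update equations in Section 5.2 of [1] compute the perfect-recall estimate instead.)

We therefore ask how long a robot needs to outlast an observer with $m$ states, and when some fixed filter can still play the part of a finest observer.

### 1.1 Contributions and itinerary

After related work, Sections 3 and 4 set up the model and describe what an observer can deduce from a plan. Three results follow.

- **Time against memory (Section 5).** For a fixed instance with a concealing stipulation, the plan length needed against all $m$-state observers is bounded, or lies between $m-1$ and $O(m^{|V|+1})$, or is infinite for large $m$. The worst exponent is linear in $|V|$.
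- **Finding a finest observer (Section 6).** For any stipulation, we can decide whether there is a filter $F$ such that, for every $m$, some plan satisfies the stipulation for $F$ and lets no $m$-state observer learn more than $F$ does. If so, we find $F$.
- **A limit (Section 7).** Whether each observer admits a satisfactory plan is decidable for concealing stipulations. One clause demanding disclosure makes it undecidable.

## 2 Related work

The model comes from [1]. Its companion [2] constructs the union of all plans, which is our $D_0$. Concealment from an intruder who knows the controller is studied as opacity enforcement [4, 5, 6]; see [7] for a recent account. Related synthesis problems appear in [8, 9]. The intruders in [4–9] have perfect recall. The repeated deletion of revealing executions in Section 4 adapts an iteration from [4, 5], which need not stabilize after finitely many steps.

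Limited memory is known to block backward induction in repeated games [10] and to permit secrecy in cryptography [11]. We know of no earlier treatment of the time needed to outlast all small filters in an arbitrary world, or of the search for a finest filter.

We borrow two techniques. Lemma 3 is Bojańczyk's method of turning boundedness into an $\omega$-regular game [12]. The assignment of values in Lemma 7 adapts one of Exibard, Filiot and Khalimov [13]. For one given concealing stipulation, testing whether the deletions exhaust all plans is a boundedness question of the kind treated in [14], and we claim no novelty for that step alone. Section 7 reduces from a theorem of Gurevich [15].

## 3 The model: worlds, plans and observers

### 3.1 Worlds and plans

A *world* $W$ is a state-determined p-graph with a set of goal vertices. It has a finite set $V$ of action vertices and observation vertices, which alternate along edges, and an initial vertex $w_0$. Edges bear *events*: actions when leaving an action vertex, observations otherwise. An event sequence $s$ that can be traced from $v$ leads to a unique vertex $vs$.

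**Definition 1 (plan).** A *plan from $v$* is a finite, nonempty, prefix-closed set $Q$ of sequences traceable from $v$ such that

1. if $s\in Q$ and $vs$ is an observation vertex, then $se\in Q$ for every event $e$ available at $vs$;
2. every maximal element of $Q$ ends at a goal.

Its *length* is that of its longest element. A *plan* is a plan from $w_0$.

Plans are exactly the sets of joint-executions of the solutions in [1]. As there, a plan may offer several actions after the same history.

We use three operations, each immediate from the definition. A nonempty finite union of plans from $v$ is a plan from $v$. The *residual* $\{t: st\in Q\}$ after $s\in Q$ is a plan from $vs$. If $Q'$ is a plan from $vs$ and all proper prefixes of $s$ lie in $Q$, then the *splice* $Q\cup sQ'$ is a plan from $v$.

### 3.2 Observers and stipulations

A given *disclosure policy* $h$ maps events to a finite set $X$, and extends to sequences letter by letter. We call $h(s)$ the *image* of $s$.

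An *observer* $I$ is a complete deterministic automaton over $X$. It has $|I|$ states, and $I(z)$ is its state after reading $z$. This is a state-determined I-state graph, up to a sink and a bit recording which type of event comes next. We write $F\times I$ for two observers run in parallel.

The observer knows the plan $P$. Its *estimate* in state $i$ is
$$\mathcal W^{I,P}_i=\{w_0s : s\in P,\ I(h(s))=i\}.$$
Its estimate *after* $s$ is the one with $i=I(h(s))$. The *perfect-recall estimate* after $s$ is $\{w_0t: t\in P,\ h(t)=h(s)\}$.

A *stipulation* $\Phi$ is a CNF formula with a symbol for each vertex. A symbol is true of an estimate when the estimate contains that vertex.

**Definition 2 (withstands).** A plan *withstands* $I$ if all nonempty estimates of $I$ satisfy $\Phi$. Let $\ell(m)$ be the least length of a plan that withstands every observer with at most $m$ states, or $\infty$ if there is none.

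**Definition 3 (concealing and revealing).** A clause is *concealing* if it has at most one negative literal, and *revealing* if it has no positive literal. A stipulation is concealing if all its clauses are.

Thus $\neg v\lor u$ says that $u$ must remain plausible whenever $v$ is, while $\neg v\lor\neg u$ says that the observer must tell them apart.

For concealing $\Phi$, let $\Phi_v$ consist of the sets of positive literals of those clauses whose negative literal is $\neg v$ or absent. For nonempty $A\subseteq V$,
$$A\text{ satisfies }\Phi\iff A\text{ meets every }C\in\Phi_v\text{ for every }v\in A. \tag{1}$$
In particular, a union of satisfying estimates is satisfying.

## 4 What the observer can deduce from the plan

In this section and the next, $\Phi$ is concealing.

An observer can discard the executions that would give a secret away, since no satisfactory plan contains them. This may expose further executions, and so on. For $K\subseteq V\times X^*$, say that a plan $Q$ from $v$ *stays in* $K$ if $(vs,h(s))\in K$ for all $s\in Q$. Write $K/z=\{(v,y):(v,zy)\in K\}$.

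**Definition 4 (levels).** Put $K_0=V\times X^*$. Let $D_n$ be the union of all plans that stay in $K_n$, and set
$$E_n(z)=\{w_0s:s\in D_n,\ h(s)=z\},$$
$$K_{n+1}=\{(v,z):E_n(z)\text{ meets every }C\in\Phi_v\}.$$
Let $r(v,z)$ be the least $n$ with $v\notin E_n(z)$, or $\infty$ if there is none.

By induction, $K_n$, $D_n$ and $E_n(z)$ decrease with $n$. Put $\kappa=\max_z|E_0(z)|$, so that $\kappa\le|V|$.

**Lemma 1.** *Suppose $K_n/z\subseteq K_{n'}/z'$ and $E_n(z)\subseteq E_{n'}(z')$. Then $E_n(zy)\subseteq E_{n'}(z'y)$ for all $y\in X^*$, and $K_{n+1}/z\subseteq K_{n'+1}/z'$.*

*Proof.* Let $st$ belong to a plan $P$ that stays in $K_n$, with $h(s)=z$ and $h(t)=y$. Since $w_0s\in E_{n'}(z')$, some plan $P'$ staying in $K_{n'}$ contains an $s'$ with $w_0s'=w_0s$ and $h(s')=z'$. The residual $Q$ of $P$ after $s$ stays in $K_n/z$, hence in $K_{n'}/z'$. So $P'\cup s'Q$ stays in $K_{n'}$ and contains $s't$. This proves the first claim. The second follows from it by Definition 4. ∎

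**Lemma 2.** *There is an observer $I_n$, with at most $2^{|V|}(n+1)^\kappa$ states, whose state after $z$ is $(E_0(z),\dots,E_n(z))$. This state determines $K_{n+1}/z$. Every plan that withstands $I_n$ stays in $K_{n+1}$.*

*Proof.* Suppose $z$ and $z'$ give the same tuple. Lemma 1 and induction give $K_j/z=K_j/z'$ for $j\le n+1$, and show that $zx$ and $z'x$ give the same tuple for each $x\in X$. So $I_n$ is well defined. A tuple is determined by its first set and the number of sets containing each element of that set. This gives the size bound.

Let $P$ withstand $I_n$, and suppose inductively that it stays in $K_j$, where $j\le n$. Then $P\subseteq D_j$, so the estimate of $I_n$ after $s\in P$ is contained in $E_j(h(s))$. By (1), $E_j(h(s))$ meets every member of $\Phi_{w_0s}$. Hence $P$ stays in $K_{j+1}$. ∎

## 5 Trading time against memory

Lemma 2 shows that enough memory lets an observer carry out any fixed number of levels. We prove a converse: an observer with $m$ states gains nothing from levels beyond $O(m)$.

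### 5.1 A game about threads

A *thread game* has a finite set $S$ of positions, some of them initial, and $\beta$ registers. Each position has finitely many moves. A move specifies, for each $x\in X$, a next position and a set of *links*. A link is an ordered pair of registers, and may be *marked*.

A player called Builder chooses an initial position. In each round Builder chooses a move, losing if there is none. The opponent then chooses $x$, which selects the next position and the links of that round.

A *thread* is a sequence of links from consecutive rounds, each beginning at the register where the previous one ended. Builder wins an infinite play if no thread has infinitely many marked links. A winning strategy is *$B$-bounded* if no thread in any of its plays has more than $B$ marked links.

**Lemma 3 (after [12]).** *If Builder has a winning strategy, then Builder has one that is $c(\beta)|S|$-bounded, where $c(\beta)$ depends only on $\beta$.*

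*Proof.* A Büchi automaton with $O(\beta)$ states can read the successive sets of links and guess a thread with infinitely many marks. By determinization [16], Builder's objective is recognized by a deterministic parity automaton $\mathcal A$ with $2^{O(\beta\log\beta)}$ states and $O(\beta)$ priorities. Parity games are positionally determined [17], so Builder has a winning strategy that depends only on the position and the state of $\mathcal A$.

Suppose a thread under this strategy has more than $\beta|\mathcal A||S|$ marked links. Two of them begin with the same register, position and automaton state. The opponent can repeat the choices between those two rounds forever, producing a thread with infinitely many marks. This is a contradiction. ∎

### 5.2 Polynomial time suffices

Although $r(v,z)$ depends on what can happen after $z$, it obeys a recurrence that runs forward along $z$. A *rule* consists of a set $U\subseteq V$, called its *domain*, and numbers $c\in\mathbb N$ and $c_u\in\mathbb N$ for $u\in U$.

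**Lemma 4.** *For each $v\in V$ and $x\in X$ there is a finite set of rules such that, for all $z$,*
$$r(v,zx)=\min_{\text{rules}}\ \max\big(\{c\}\cup\{r(u,z)+c_u:u\in U\}\big), \tag{2}$$
*where an empty minimum is $\infty$.*

*Proof.* Let $\theta(z,n)\in\mathbb N^{1+|V|}$ have first coordinate $n$, and coordinate $\max(0,\,n+1-r(u,z))$ for each $u\in V$.

Suppose $\theta(z',n')\le\theta(z,n)$ coordinatewise, and put $\delta=n-n'\ge0$. If $r(u,z')\le j\le n'$, then comparing coordinates gives $r(u,z)\le j+\delta$. Thus $E_{j+\delta}(z)\subseteq E_j(z')$ for all $j\le n'$. Also $K_\delta/z\subseteq K_0/z'$. Applying Lemma 1 for $j=0,\dots,n'$ gives
$$E_n(zx)\subseteq E_{n'}(z'x).$$

By Dickson's lemma, the set $\{\theta(z,n):v\notin E_n(zx)\}$ has finitely many minimal elements. By the inclusion just proved, $r(v,zx)\le n$ holds exactly when $\theta(z,n)$ dominates one of them.

Dominating $(c,(t_u)_u)$ means that $n\ge c$, and that $n\ge r(u,z)+t_u-1$ whenever $t_u\ge1$. So each minimal element gives a rule, with $U=\{u:t_u\ge1\}$ and $c_u=t_u-1$. ∎

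**Lemma 5.** *Suppose every $D_n$ is nonempty. There is an integer $\gamma$, depending only on $W$, $h$ and $\Phi$, with the following property. For every observer $I$, reachable state $i$ and vertex $v$, the number*
$$b(v,i)=\sup\{r(v,z):I(z)=i\}$$
*is infinite or at most $\gamma|I|$.*

*Proof.* Consider a thread game whose registers are the vertices. A position is a pair $(i,U)$, where $i$ is a reachable state and $U\subseteq V$ contains every $v$ with $b(v,i)<\infty$. The initial position is $(I(\varepsilon),V\setminus\{w_0\})$. It is a position because $r(w_0,\varepsilon)=\infty$. Note that $r(v,\varepsilon)=0$ for $v\ne w_0$.

A move at $(i,U)$ gives, for each $x$, a position $(i',U')$ in which $i'$ is the $x$-successor of $i$. For each $v\in U'$ it also gives a rule for $(v,x)$ whose domain lies in $U$. There is a link from each $u$ in that domain to $v$, marked if $c_u>0$.

Let $N$ bound the finite values of $b$. After the opponent has chosen $z$, Builder can hold $U=\{v:r(v,z)\le N\}$, using rules that attain the minimum in (2). Along a thread, $r$ never decreases, increases at each mark, and stays at most $N$. So Builder wins.

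By Lemma 3, Builder has a $B$-bounded strategy with $B=c(|V|)\,2^{|V|}|I|$. Let $c^*$ bound all numbers occurring in rules. Suppose that this strategy holds $v\in U$ after $z$, and that threads ending there have at most $k$ marks. Induction on $|z|$ using (2) gives $r(v,z)\le c^*(k+1)$.

If $b(v,i)$ is finite, then $v\in U$ whenever $I(z)=i$. Hence $b(v,i)\le c^*(B+1)$. ∎

**Theorem 1.** *Fix $W$, $h$ and a concealing $\Phi$. The following are equivalent:*

1. *each observer is withstood by some plan;*
2. *every $D_n$ is nonempty;*
3. *$\ell(m)$ is finite for all $m$, and $\ell(m)=O(m^{\kappa+1})$.*

*Moreover, $\ell$ is bounded if some plan satisfies $\Phi$ under perfect recall. Otherwise $\ell(m)\ge m-1$ for all $m$.*

*Proof.* Clearly 3 implies 1, and 1 implies 2 by Lemma 2. Assume 2. Given $m$, put $n=\gamma m$ and $T=|V||I_n|$, so that $T=O(m^\kappa)$. Let $P$ be the union of all plans of length at most $(m+1)T$ that stay in $K_{n+1}$.

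Take any $I$ with at most $m$ states, and define
$$R_j=\{(w_0s,I(h(s))):s\in D_j\}.$$
For reachable $i$, we have $(v,i)\in R_j$ exactly when $b(v,i)>j$. So Lemma 5 gives $R_n=R_{n+1}$.

We claim that every pair in $R_{n+1}$ is realized by an element of $P$. Call $(v,I_n(z))$ *good* if some plan from $v$ stays in $K_{n+1}/z$. This is well defined by Lemma 2. The good pairs are the winning vertices of a reachability game on $T$ vertices, so each has such a plan of length at most $T$.

Let $s\in D_{n+1}$ realize $(v,i)$. All its prefixes lead to good pairs. Remove cycles from its path in $W\times I_n\times I$. The result $s'$ has length below $mT$, realizes $(v,i)$, and still visits only good pairs. Splice in a plan of length at most $T$ after each successive prefix of $s'$. This gives a plan of length at most $(m+1)T$ that stays in $K_{n+1}$ and contains $s'$. The claim follows. In particular $P$ is nonempty, so it is a plan.

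Now let $v$ belong to the estimate $\mathcal W^{I,P}_i$, by way of an execution with image $z$. Since $P$ realizes all of $R_{n+1}=R_n$, this estimate contains $E_n(z)$. Since $(v,z)\in K_{n+1}$, the set $E_n(z)$ meets every member of $\Phi_v$. By (1), $P$ withstands $I$. As $P$ does not depend on $I$, this proves 3.

Finally, every estimate is a union of perfect-recall estimates. So a plan that satisfies $\Phi$ under perfect recall withstands all observers. If there is no such plan, then each plan has an element $s$ whose perfect-recall estimate violates $\Phi$. An observer with $|s|+2$ states obtains that estimate by following $h(s)$ and otherwise entering a sink. Withstanding all $m$-state observers therefore requires $|s|\ge m-1$. ∎

### 5.3 Every integer exponent occurs

**Theorem 2.** *For each integer $d\ge1$ there is an instance with $5d+8$ vertices and the single clause $\neg\mathit{secret}\lor\mathit{ok}$ for which $\ell(m)=\Theta(m^d)$.*

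*Proof.* Actions have images $a_1,\dots,a_d$, which we call *letters*. Observations have image $\circ$ or $\tau$, and we call $\tau$ a *test*. The initial vertex offers two observations, both with image $\circ$, leading to $M_1$ and $A_0$. The remaining transitions, for $1\le j\le d$, are as follows.

| At | Image of the action | Observations that may follow |
|---|---|---|
| $M_j$ | $a_j$ (again) | $\circ$ to $M_1$ |
| $M_j$ | $a_j$ (close) | $\circ$ to $M_{j+1}$, or $\tau$ to *secret* |
| $A_0$ | any letter | $\circ$ to $A_0$ |
| $A_0$ | $a_j$ (dare) | $\circ$ to $A_j$, or $\tau$ to *secret* |
| $A_j$ | $a_i$ with $i<j$ | $\circ$ to $A_j$ |
| $A_j$ | $a_j$ | $\tau$ to *ok* |

The goals are $M_{d+1}$, *secret* and *ok*, and they have no outgoing edges. There are $2d+4$ action vertices. The table needs $3d+3$ observation vertices, and the initial vertex is one more.

For a word $z$ of letters, let $\bar z$ be $z$ with $\circ$ inserted before each letter. If $z$ ends in $a_j$, its *count* is the number of occurrences of $a_j$ since the last letter of larger index, or since the start if there is none.

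*Lower bound.* Let $P$ withstand all observers with at most $m\ge4$ states. Fix $j$, and consider the images $\bar z\tau$ in $h(P)$ with $z$ ending in $a_j$. If there are any, let $c$ be their least count.

An execution that reaches *ok* by such an image dared at the previous $a_j$. The plan then also contains a test whose count is smaller by one. So all these tests with count $c$ lead to *secret*.

An observer can recognize them with $c+4$ states. It uses $c+2$ states for the count capped at $c+1$, one for having just read the $c$-th $a_j$, and one entered from there on $\tau$. The last has estimate $\{\mathit{secret}\}$. Hence $c\ge m-3$.

Follow $P$ from $M_1$ with no test occurring, until it reaches $M_{d+1}$. Each $a_{j+1}$ comes directly after a closing $a_j$, and the last letter is a closing $a_d$. Each closing letter could have been tested, so its count is at least $m-3$. The execution therefore contains at least $(m-3)^d$ occurrences of $a_1$.

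*Upper bound.* A *$0$-block* is the empty word. A *$j$-block* is a concatenation of between $m$ and $2m$ pieces, each a $(j-1)$-block followed by $a_j$. A $d$-block has at most $(4m)^d$ letters.

From $M_1$, the plan spells any $d$-block, closing at the last letter of each constituent block. From $A_0$, it spells any prefix of a $d$-block whose count exceeds $m$. If that prefix ends in $a_j$, the plan dares at the previous $a_j$, and so reaches *ok*. This plan has length $O(m^d)$.

Every execution reaching *secret* has an image $\bar z\tau$, where $z$ is a prefix of a $d$-block with count at least $m$. If the count exceeds $m$, the same image also reaches *ok*.

Otherwise write $z=z_0y_1\cdots y_m$, where the $y_k$ are the pieces of the current block. An observer with at most $m$ states is in the same state after the images of two of the $m+1$ words $z_0y_1\cdots y_k$. Repeat the pieces between them once. This gives a prefix $z'$ of a $d$-block, with count in $(m,2m]$ and $I(\bar z'\tau)=I(\bar z\tau)$. So the estimate contains *ok*. ∎

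## 6 Searching for a finest observer

We return to arbitrary stipulations. The following restricts the definition of a finest observer in [1] to rivals of bounded size and to executions of the plan.

**Definition 5 ($m$-finest).** An observer $F$ is *$m$-finest* for $P$ if, after every $s\in P$, its estimate is contained in that of every observer with at most $m$ states.

> **Problem: SEEK-FINEST**
> *Input:* $W$, $h$ and any stipulation $\Phi$.
> *Output:* An observer $F$ such that, for every $m$, some plan withstands $F$ and has $F$ as an $m$-finest observer; or False if there is none.

> **Problem: SEEK-RECEIVER**
> *Input:* $W$, $h$ and a stipulation whose clauses are each concealing or revealing.
> *Output:* An observer $F$ such that, for every $m$, some plan withstands $F\times I$ for all $I$ with at most $m$ states; or False if there is none.

In the first problem, extra memory yields no information beyond what $F$ has. In the second, $F$ is a published filter that decodes whatever must be communicated, and extra memory may yield more, but nothing forbidden. Neither problem bounds the size of $F$.

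**Theorem 3.** *Both problems can be solved in doubly exponential time. When an observer $F$ is returned, the plans can be chosen with length $O(m^{|V|+1})$, the constant depending on the instance and on $F$.*

### 6.1 Schedules and certificates

A *menu* is a finite set of concealing stipulations. A *schedule* assigns a member $\Phi^z$ of the menu to each $z\in X^*$. Its levels are given by Definition 4, with $\Phi^z_v$ in place of $\Phi_v$. It is *feasible* if every $D_n$ is nonempty.

A schedule is *regular* if $\Phi^z$ depends only on the state $f=F(z)$ of some observer $F$. We then also write $\Phi^f$. A plan *keeps* this schedule against $I$ if the estimate of $F\times I$ in each state $(f,i)$ is empty or satisfies $\Phi^f$.

A regular schedule is an ordinary concealing instance on the world $W\times F$, with clauses
$$\neg(v,f)\lor\bigvee_{u\in C}(u,f)\qquad(C\in\Phi^f_v).$$
Withstanding $I$ in that instance means keeping the schedule against $I$. The instance has the same sets $D_n$ as the schedule. It has $\kappa\le|V|$, because the image determines $f$. Theorem 1 therefore gives:

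**(∗)** *A regular schedule is feasible exactly when it can be kept against each observer. In that case one plan of length $O(m^{|V|+1})$ keeps it against all observers with at most $m$ states.*

To search among schedules, we first express infeasibility by local comparisons.

**Definition 6 (certificate).** A *certificate* for a schedule is a pair of maps $g,\rho:V\times X^*\to\mathbb N\cup\{\infty\}$ whose finite values are bounded, with $g(w_0,\varepsilon)$ finite. Each finite $g(v,z)$ must satisfy one of the following:

- **(G1)** for some $C\in\Phi^z_v$, we have $g(v,z)>\rho(u,z)$ for all $u\in C$;
- **(G2)** $v$ is an observation vertex, and $g(v,z)\ge g(ve,zh(e))$ for some available $e$;
- **(G3)** $v$ is not a goal, and $g(v,z)\ge g(ve,zh(e))$ for every available $e$.

Each finite $\rho(v,z)$ must satisfy one of the following:

- **(R1)** $\rho(v,z)\ge g(v,z)$;
- **(R2)** $z=\varepsilon$ and $v\ne w_0$;
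- **(R3)** $z=z'x$, and $\rho(v,z)\ge\rho(u,z')$ whenever $ue=v$ for an event $e$ with $h(e)=x$.

**Lemma 6.** *A schedule is infeasible if and only if it has a certificate.*

*Proof.* Given a certificate, we prove two statements by induction on $n$:

- $(\alpha_n)$ if $g(v,z)<n$, then no plan from $v$ stays in $K_n/z$;
- $(\beta_n)$ if $\rho(v,z)<n$, then $v\notin E_n(z)$.

Both are vacuous for $n=0$. For $(\alpha_n)$, take a counterexample plan $Q$ of least length. Under (G1), $(\beta_{n-1})$ shows that $E_{n-1}(z)$ misses $C$. So $(v,z)\notin K_n$, which is impossible since $\varepsilon\in Q$. Under (G2) or (G3), $Q$ contains an event $e$ with $g(ve,zh(e))<n$. Its residual after $e$ is a shorter counterexample.

For $(\beta_n)$, take a counterexample with $z$ shortest. Some plan staying in $K_n$ contains an $s$ that reaches $v$ with image $z$. Under (R1), the residual after $s$ contradicts $(\alpha_n)$. Case (R2) is impossible. Under (R3), removing the last event of $s$ gives a shorter counterexample.

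Taking $n>g(w_0,\varepsilon)$ now shows that $D_n$ is empty.

Conversely, suppose some $D_n$ is empty. Let $\rho=r$, and let $g(v,z)$ be the least $n$ for which no plan from $v$ stays in $K_n/z$, or $\infty$ if there is none. Then $g(w_0,\varepsilon)$ is finite. The levels are eventually constant, so the finite values are bounded.

Let $g(v,z)=n<\infty$. If $(v,z)\notin K_n$, then (G1) holds. Suppose instead that $(v,z)\in K_n$. If $v$ is an observation vertex with outgoing edges, then (G2) holds, since otherwise plans from all its successors would combine into a plan from $v$ staying in $K_n/z$. For any other $v$, (G3) holds. Indeed, if $v$ were a goal, then $\{\varepsilon\}$ would be such a plan. A plan $Q$ from $ve$ staying in $K_n/zh(e)$ would likewise give $\{\varepsilon\}\cup eQ$.

Let $\rho(v,z)=n<\infty$, and suppose (R1) fails. Then some plan $Q$ from $v$ stays in $K_n/z$. If $z=\varepsilon$, this forces $v\ne w_0$, which is (R2). Suppose $z=z'x$ and (R3) fails. Then some plan $P$ staying in $K_n$ contains an $s$ with $h(s)=z'$, where $w_0se=v$ and $h(e)=x$. The splice $P\cup seQ$ shows that $v\in E_n(z)$, a contradiction. ∎

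### 6.2 Forgetting the numbers

The *entries* of $z$ are the symbols $g(v,z)$ and $\rho(v,z)$ for $v\in V$, together with two sentinels $\bot_z$ and $\top_z$. The *family* of $z$ consists of the entries of $z$ and of all its children $zx$.

A *pattern* on a set of entries declares which are finite and totally preorders those. The sentinels must be finite. All $\bot$ entries are tied strictly below the rest, and all $\top$ entries are tied strictly above. A pattern on the family of $z$ determines whether the G-conditions hold at $z$ and whether the R-conditions hold at its children.

In the *pattern game* of a schedule, Builder first chooses a pattern on the entries of $\varepsilon$. It must satisfy the R-conditions and make $g(w_0,\varepsilon)$ finite. When play is at $z$, Builder extends the current pattern to the family of $z$, meeting the conditions just described. The opponent chooses $x$, and play passes to $zx$ with the restricted pattern.

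There are two registers per entry, one *rising* and one *falling*. Let $p$ be a finite entry of $z$ and $q$ a finite entry of $zx$. Their rising registers are linked if $p\le q$, and their falling registers are linked if $p\ge q$. A link is marked if its inequality is strict. Builder wins as in a thread game.

For a regular schedule this is a thread game, whose positions pair a pattern with a state of $F$.

**Lemma 7.** *A regular schedule has a certificate if and only if Builder wins its pattern game.*

*Proof.* Given a certificate with finite values in $[0,N]$, Builder plays its patterns, treating the sentinels as $-1$ and $N+1$. Values are monotone along each thread and change at every mark. So Builder wins.

Conversely, Lemma 3 gives a $B$-bounded strategy for some $B$. It fixes a pattern on every family. For a finite entry $p$, let $\mathrm{up}(p)$ and $\mathrm{dn}(p)$ be the largest numbers of marks on rising and falling threads ending at $p$. Both lie between $0$ and $B$. Let $\lambda$ be the number of entries in a family.

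Assign real values to the finite entries from the root downward, with $\bot=0$, $\top=1$, and equal values for tied entries. At the root, space the distinct values equally. In each gap between consecutive values of $z$, space equally the new values that its family's pattern places there. Each gap is cut into at most $\lambda$ parts.

Identify entries with their values. We claim that finite entries $p<q$ of the same word satisfy
$$q-p\ \ge\ \lambda^{-1-\mathrm{up}(p)-\mathrm{dn}(q)}. \tag{3}$$
This holds at the root. Assume it at $z$, and take any finite $p<q$ in the family of $z$. Let $p^-$ be a greatest entry of $z$ that is at most $p$. Let $q^+$ be a least entry of $z$ that is at least $q$. The interval $[p,q]$ contains at least one part of every gap between $p^-$ and $q^+$. Hence
$$q-p\ \ge\ (q^+-p^-)/\lambda. \tag{4}$$

Now let $p$ and $q$ belong to the same child. Then $\mathrm{up}(p)\ge\mathrm{up}(p^-)$ and $\mathrm{dn}(q)\ge\mathrm{dn}(q^+)$. If $p=p^-$ and $q=q^+$ in value, then (3) is inherited. Otherwise one of these two inequalities is strict, and (3) follows from (4). This proves the claim.

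By (3) and (4), distinct values in any family differ by at least $\lambda^{-2B-2}$. Multiply all values by $\lambda^{2B+2}$ and round down. This preserves every pattern, and so gives a certificate. ∎

### 6.3 The search

**Lemma 8.** *Given a menu of size at most exponential in the input, one can find a feasible regular schedule, or report that there is none, in doubly exponential time.*

*Proof.* View a schedule as a labeling of the tree $X^*$. The schedules for which Builder wins the pattern game are recognized by an alternating parity tree automaton. Its states pair a pattern with a state of the automaton $\mathcal A$ from Lemma 3. Its transitions take a disjunction over Builder's moves and a conjunction over $x\in X$. Its size is exponential in the input.

We use two standard facts [17, 18]. Alternating parity tree automata are complemented by dualization, without growth. Their nonemptiness is decidable in exponential time, and a regular accepted tree is produced whenever any tree is accepted.

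Apply the second fact to the complement of our automaton. By Lemmas 6 and 7, the regular trees that this complement accepts are exactly the feasible regular schedules. ∎

*Proof of Theorem 3.* For SEEK-FINEST, the menu has one member for each $A\subseteq V$ that is empty or satisfies $\Phi$. That member has the clauses $\neg v$ for $v\notin A$, and $\neg v\lor u$ for $u,v\in A$. No nonempty set other than $A$ satisfies it.

Suppose $F$ solves the problem, with plans $P_m$. There are only finitely many tables $(\mathcal W^{F,P_m}_f)_f$, so one table $(A_f)_f$ occurs for infinitely many $m$. It defines a regular schedule. Given $I$, choose such an $m$ with $m\ge|F||I|$. Each nonempty estimate of $F\times I$ is contained in the corresponding estimate of $F$. It also contains that estimate, since $F$ is $m$-finest. So $P_m$ keeps the schedule against $I$, and the schedule is feasible by (∗).

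Conversely, take a feasible regular schedule, given by $F$ and $(A_f)_f$, and take the plan that (∗) supplies for $m$. For $|I|\le m$, every nonempty estimate of $F\times I$ in a state $(f,i)$ equals $A_f$. Taking $I$ with one state shows that the plan withstands $F$. Since each estimate of $I$ contains the corresponding estimate of $F\times I$, the observer $F$ is $m$-finest.

For SEEK-RECEIVER, let $\Phi'$ consist of the concealing clauses and $\Psi$ of the others. The menu has a member $\Phi'\land\bigwedge_{v\notin A}\neg v$ for each $A$ satisfying $\Psi$, which includes $A=\varnothing$. Given a solution $F$, its plans withstand $F$ itself, so a recurring table again defines a schedule. The estimates of $F\times I$ satisfy $\Phi'$ and lie in the sets $A_f$, so (∗) shows that this schedule is feasible. Conversely, a feasible regular schedule gives a solution by (∗), because $\Psi$ passes to subsets.

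In both cases Lemma 8 performs the search, and (∗) bounds the length of the plans. ∎

## 7 Satisfying every observer

Lemma 8 with a one-element menu, together with Theorem 1, decides for concealing $\Phi$ whether each observer is withstood by some plan. A single revealing clause changes this.

**Theorem 4.** *It is undecidable whether each observer is withstood by some plan, even for $\Phi=(\neg a\lor\neg b)\land(\neg c\lor d)$.*

*Proof.* Gurevich [15] proved the following problem undecidable. We are given pairs $(p_0,q_0),\dots,(p_k,q_k)$ of nonempty words over a finite alphabet $\Gamma$. Must every homomorphism from $\Gamma^+$ to a finite semigroup that identifies $p_j$ with $q_j$ for all $j\ge1$ also identify $p_0$ with $q_0$?

We build a world in which all actions have image $\bullet$ and observations have images in $\Gamma$. For $z\in\Gamma^*$, let $\hat z$ be $z$ with $\bullet$ inserted before each letter.

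There are action vertices $w_0$ and $w_1$. At either, the robot may *say* any letter of $\Gamma$. This action is followed by a single observation, which has that letter as its image and leads to $w_1$. At either vertex the robot may instead *try* any $j\ge1$. At $w_0$ it may also try $0$.

Trying $j$ leads to a vertex with two observations. These begin two paths without further choices, which spell $p_j$ and $q_j$. The paths end at $a$ and $b$ respectively if $j\ge1$, and at $c$ and $d$ if $j=0$. These four vertices are the only goals, and have no outgoing edges.

Suppose the implication fails for a homomorphism $\varphi$. Adjoin an identity to its semigroup, and let the observer track the value of the letters seen, ignoring $\bullet$. Every plan tries some $j$ after saying some word $z$, and it contains both resulting paths. If $j\ge1$, then $\varphi(zp_j)=\varphi(zq_j)$, so one estimate contains both $a$ and $b$. If $j=0$, then the estimate at $\varphi(p_0)$ contains $c$ but not $d$. So no plan withstands this observer.

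Suppose the implication holds, and let $I$ be any observer. Each $z\in\Gamma^+$ acts on the finite set $\{I(\hat y):y\in\Gamma^*\}$ by reading $\hat z$. This is a homomorphism to a finite semigroup of maps.

If $p_j$ and $q_j$ act differently for some $j\ge1$, choose $y$ with $I(\hat y\hat p_j)\ne I(\hat y\hat q_j)$. The plan that says $y$ and tries $j$ withstands $I$. Otherwise $p_0$ and $q_0$ act identically, and the plan that tries $0$ withstands $I$. ∎

The stipulation here is a valid input to SEEK-RECEIVER. The two problems differ in who must be informed. Theorem 4 requires communicating with whichever filter is listening, while Theorem 3 lets the designer supply the filter.

## 8 Conclusion

Finite memory is a weakness that a robot can exploit even when its plan is public. For concealing stipulations in a fixed world, if every observer can be outlasted, then time polynomial in the observer's number of states suffices. For arbitrary stipulations, a filter that is finest against bounded rivals can be found whenever one exists.

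We have not determined the exact complexity of that search, nor whether a finite $\ell(m)$ always grows like an integer power of $m$ in the concealing case. Our upper bounds also rely on unions of plans, so they leave open what a robot can achieve when it must commit to a single action after each history.
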